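\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathbb U}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title[Sharp exponents for Lipschitz and smooth policies]{Sharp Exponents for the Near Optimality of Lipschitz and Smooth Policies in Uniformly Elliptic Controlled Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pradhan and Y\"uksel studied the near optimality of smooth policies for nondegenerate diffusions with controlled drift. Their method gives no relation between the loss and the Lipschitz constant $L$ of the policy. We determine the exponent in this relation. Suppose that the noise is bounded and uniformly elliptic, and that the data are of class $C^s$ in the state, $s\ge1$, are smooth in the action, and satisfy growth conditions. Suppose also that the convex action set is a smooth image of a compact semialgebraic set. Then, for every $\eta>0$, some smooth deterministic $L$-Lipschitz policy loses $O(L^{-s/(s+1)+\eta})$. This holds for the finite horizon, discounted and exit time costs, and for the ergodic cost under a drift condition. For $C^\infty$ data the loss is $O(L^{-1+\eta})$, although the value function need not be $C^3$ and nothing is assumed about the switching set. The proof shows that the gradient of the value function has adaptive piecewise polynomial approximations of high order on partitions of small perimeter. Examples show that the exponent is optimal for every $s$, that $\eta$ cannot be removed for $C^\infty$ data, and that the condition on the action set cannot be dropped. Under near-monotonicity alone, globally Lipschitz stationary policies need not be near optimal for the ergodic cost.
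\end{abstract}
\maketitle

\section{Introduction and Importance of the Lipschitz Constant}

An optimal feedback for a controlled diffusion is usually discontinuous, whereas the analysis of learning and numerical methods often assumes a Lipschitz one. Pradhan and Y\"uksel \cite[Theorem~4.2]{PY} addressed this mismatch under four cost criteria. They combined the density of smooth policies in the Borkar topology with the continuity results of \cite{PY2} to obtain, for each $\epsilon>0$, a smooth $\epsilon$-optimal policy. The argument does not bound the Lipschitz constant of that policy. Since this constant enters discretization and robustness estimates, one wants to know how large it has to be.

Earlier work falls into three groups.
\begin{itemize}
\item \textbf{Near optimality without a rate.} Smooth $\epsilon$-optimal Markov policies go back to Krylov \cite[Chapter~5]{Kry}. Pradhan and Rathia \cite{PR} extend the results of \cite{PY} to regime-switching diffusions. Bokanowski, Chassagneux, Scaratti and Warin \cite{BCSW} prove near optimality of Lipschitz feedbacks for time-discretized, possibly degenerate, diffusions. They note that the lack of a bound on $L(\epsilon)$ leaves their convergence theorem without a rate.
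\item \textbf{Regularized problems.} Regularizing the Hamiltonian produces regular \emph{randomized} feedbacks; see Reisinger and Zhang \cite{RZ} and Pham, Zhang and Zhu \cite{PZZ}. For a class of risk-averse problems, Berry, Bonalli and Pfeiffer \cite{BBP} regularize the risk measure and obtain $O(\epsilon)$-optimal feedbacks with Lipschitz constant $O(1/\epsilon)$. There the optimizer of the regularized Hamiltonian is itself Lipschitz, so no switching has to be smoothed.
\item \textbf{Chattering.} For deterministic systems, Caponigro, Ghezzi, Piccoli and Tr\'elat \cite{CGPT} estimate the loss caused by limiting the total variation of an open-loop control.
\end{itemize}

\subsection*{Contributions and main results}
We work with deterministic policies and allow Hamiltonians that are not convex in the action. We make no margin, transversality or uniqueness assumption on their minimizers. The hypotheses are (H1)--(H4) of Section~\ref{S2}: bounded uniformly elliptic noise, data that are $C^s$ in the state and smooth in the action, growth bounds, and a mild condition on the action set. For the ergodic cost we add the drift condition (H5). These hypotheses are stronger than those of \cite{PY}. We prove the following.
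\begin{itemize}
\item Under all four criteria, a smooth policy with Lipschitz constant $L$ in the state achieves a loss $O(L^{-s/(s+1)+\eta})$, for each $\eta>0$. One policy serves all initial states (Theorem~\ref{Tmain}). For $C^\infty$ data the loss is $O(L^{-1+\eta})$.
\item The exponent $s/(s+1)$ is optimal for each $s\ge1$. For $C^\infty$ data, no fixed factor $L^{o(1)}$ can replace $L^\eta$. For general convex action sets, even $C^\infty$ data do not guarantee an exponent above $2/3$ (Theorem~\ref{Tsharp}).
\item The drift condition cannot be replaced by near-monotonicity, even for near optimality without a rate (Theorem~\ref{Tnm}). This corrects one case of \cite[Theorem~4.2(iii)]{PY}.
\end{itemize}

For $s=1$ a rate follows by freezing an optimal action on the cells of a grid and mollifying. The difficulty lies in the range $s>2$. The Hamiltonian involves the gradient of the value function $V$, and $\nabla V$ need not be $C^2$ however smooth the data are. For example, the term $|V'|$ in a scalar bang-bang problem makes $V'''$ jump at each simple zero of $V'$. So Taylor expansion of $\nabla V$ on a uniform grid cannot use the smoothness of the data.

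We bootstrap in a different scale, which counts the cubes on which a function is not close to a polynomial. Minimization over the action almost preserves this count, and solving the equation improves the accuracy. The two steps can be alternated any number of times.

Several ingredients are borrowed. Adaptive dyadic approximation is due to Birman and Solomjak \cite{BS}. Studying smooth families through the semialgebraic geometry of their Taylor polynomials is Yomdin's method \cite{YC}. DeVore and Lucier \cite{DL} showed, for scalar conservation laws, that a nonlinear equation can preserve high order approximability while destroying classical smoothness. Our lower bounds use the one-dimensional transition estimate familiar from phase transitions \cite{Mod}. To our knowledge, the bootstrap for the Hamilton--Jacobi--Bellman (HJB) equation and the resulting rates are new.

Section~\ref{S2} states the problem. Section~\ref{S3} constructs smooth policies that nearly minimize the Hamiltonian, and Section~\ref{S4} estimates their costs. Section~\ref{S5} contains the examples.

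\subsection*{Notation:}
\begin{itemize}
\item $B_\rho(x)$ is an open ball, $B_\rho=B_\rho(0)$, and $|E|$ is the Lebesgue measure of $E$.
\item $\|f\|_{s,D}$ is the norm of functions on $D$ with $\lceil s\rceil-1$ bounded derivatives, the highest being H\"older of order $s-\lceil s\rceil+1$. We call this class $C^s$. Thus $s=1$ means Lipschitz.
\item $z=(t,x)$, $\nabla$ is the gradient in $x$, and $W^{1,2}_q$ is the parabolic Sobolev space.
\item A \emph{cube of size} $r=2^{-i}$, $i\ge0$, is a set $Q=[j_0r^2,(j_0+1)r^2)\times\prod_{\mu=1}^d[j_\mu r,(j_\mu+1)r)$ with integers $j_\mu$. We write $\ell(Q)=r$.
\item $Q^*$ is the closure of the union of $Q$ and its $3^{d+1}-1$ neighbours of the same size. If $Q'\subset Q$, then $Q'^*\subset Q^*$.
\end{itemize}

\section{Description of the problem}\label{S2}

Let $\U\subset\R^m$ be convex and compact. The state satisfies
\begin{equation}\label{SDE}
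dX_t=b(X_t,U_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x\in\R^d .
\end{equation}
As in \cite{PY}, admissible controls are non-anticipative processes with values in the probability measures on $\U$. Functions of the action are extended to measures by integration. A deterministic Markov policy has the form $U_t=v(t,X_t)\in\U$, and it is stationary if $v$ does not depend on $t$.

Put $a=\frac12\sigma\sigma^{\mathsf T}$, let $c$ be the running cost, and fix a real number $s\ge1$.
\begin{itemize}
\item[(H1)] \emph{Noise.} $\|\sigma\|_{s,\R^d}<\infty$, and $a\ge\nu I$ for some $\nu>0$.
\item[(H2)] \emph{Regularity.} The functions $b,c$ are defined on $\R^d\times\R^m$ and are $C^\infty$ in the action $\zeta$. For every multi-index $\gamma$ there is $q_\gamma$ such that
\[
\sup_\zeta\|\partial_\zeta^\gamma(b,c)(\cdot,\zeta)\|_{s,B_\rho}\le(2+\rho)^{q_\gamma}\qquad(\rho\ge1).
\]
On $\R^d\times\U$, the cost $c$ is nonnegative and bounded.
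\item[(H3)] \emph{Growth.} $\langle b(x,\zeta),x\rangle\le C_0(1+|x|)$ on $\R^d\times\U$.
\item[(H4)] \emph{Action set.} $\U=\Phi(Y)$, where $Y\subset\R^k$ is compact and semialgebraic and $\Phi\in C^\infty(\R^k;\R^m)$.
\end{itemize}
Only actions near $\U$ matter in (H2), since the data can be cut off in $\zeta$. Polytopes, ellipsoids and convex bodies with $C^\infty$ boundary satisfy (H4). For the ergodic cost only, we also assume
\begin{itemize}
\item[(H5)] \emph{Stability.} $\langle b(x,\zeta),x\rangle\le C_0-C_0^{-1}|x|$ on $\R^d\times\U$.
\end{itemize}

\subsection{Cost Criteria}
The finite horizon, discounted, ergodic and exit time costs are
\begin{align*}
\cJ_T(x,U)&=\E_x\Big[\int_0^Tc(X_t,U_t)\,dt+c_T(X_T)\Big],\\
\cJ_\alpha(x,U)&=\E_x\int_0^\infty e^{-\alpha t}c(X_t,U_t)\,dt,\\
\cE(x,U)&=\limsup_{T\to\infty}\frac1T\,\E_x\int_0^Tc(X_t,U_t)\,dt,\\
\cJ_e(x,U)&=\E_x\Big[\int_0^{\tau}e^{-\int_0^t\delta(X_r,U_r)dr}c(X_t,U_t)\,dt+e^{-\int_0^\tau\delta(X_r,U_r)dr}c_e(X_\tau)\Big].
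\end{align*}
Here $c_T\in W^{2,\infty}(\R^d)$, $\alpha>0$, and $\tau$ is the exit time from a smooth bounded domain $O$. We assume that $c_e\in W^{2,q}(O)$ for some $q>d$, and that $\delta$ satisfies the conditions imposed on $c$ in (H2). The infima over admissible controls are $\cJ_T^*(x)$, $\cJ^*_\alpha(x)$, $\cE^*$ and $\cJ^*_e(x)$. For $\cE^*$ the infimum is also over $x$.

\subsection{Problem Studied}
The \emph{loss} of a policy is its cost minus the optimal value. We ask how small the loss can be among deterministic policies that are $L$-Lipschitz in the state. The policies are Markov for the finite horizon cost and stationary for the other three.

\section{Smooth Policies that Nearly Minimize the Hamiltonian}\label{S3}

Let $\Omega=I\times D$, where $I=\R$ or $I=(0,T)$, and $D\subset\R^d$ is a smooth bounded domain. Let $\Lambda$ be a constant such that
\begin{equation}\label{thin}
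|\{y\in B_R(x):\dist(y,\partial D)\le r\}|\le\Lambda rR^{d-1}\qquad(x\in\R^d,\ 0<r\le R).
\end{equation}
This condition is invariant under dilation. In particular, one $\Lambda$ serves all balls.

Given $g:D\times\R^m\to\R^{d+2}$ and a function $V$ on $\Omega$, set
\[
p=(\nabla V,V,1),\quad H(z,\zeta)=g(x,\zeta)\cdot p(z),\quad F(z)=\min_{\zeta\in\U}H(z,\zeta),\quad\Gamma=H-F .
\]
Throughout this section, $V\in W^{1,2}_{d+3,\mathrm{loc}}(\Omega)$ solves
\begin{equation}\label{HJB}
\partial_tV+\Tr(a\nabla^2V)+F=0\quad\text{in }\Omega .
\end{equation}

\begin{theorem}\label{Tcore}
Assume (H1) and (H4), and let $0<\eta<1/2$. There are an integer $n$ and a constant $C$, depending only on $\eta,s,d,\nu,\|a\|_{s,\R^d},Y,\Phi,\Lambda$, with the following property. Suppose that $M\ge1$ and
\begin{equation}\label{Mbound}
\sup_\Omega\,(|V|+|\nabla V|)\le M,\qquad\sup_\zeta\|\partial_\zeta^\gamma g(\cdot,\zeta)\|_{s,D}\le M\quad(|\gamma|\le n).
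\end{equation}
Then for every $L\ge1$ there is $v\in C^\infty(\R^{1+d};\U)$ with $|\nabla v|\le L$ and $|\partial_tv|\le L^2$, such that
\begin{equation}\label{Morrey}
\int_{Q\cap\Omega}\Gamma(z,v(z))\,dz\le CM^4L^{-\frac s{s+1}+\eta}\,\frac{|Q|}{\ell(Q)}\qquad\text{for every cube }Q .
\end{equation}
If $I=\R$ and $V$ does not depend on $t$, then $v$ can be taken independent of $t$.
\end{theorem}

It suffices to treat $M=1$. Indeed, we may take $M$ to be a power of $2$. If $L<M$, a constant policy works because $\Gamma\le CM^2$. Otherwise, $\widetilde V(t,x)=M^{-1}V(t/M^2,x/M)$ solves an equation of the same form on the dilated domain, with the three blocks of $g$ divided by $M$, $M^2$ and $M^3$. The bounds \eqref{Mbound} then hold with constant $1$, the bounds on $a$ persist, and $\Gamma$ is divided by $M^3$. Apply the case $M=1$ with $L/M$ in place of $L$ and scale back. This gives \eqref{Morrey} on cubes of size at most $1/M$, and summing over cubes of size $1/M$ gives it on the larger ones.

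From now on $M=1$. Put
\[
J=\lceil s\rceil,\qquad\beta=1-\frac\eta2,\qquad\vartheta=\frac{\eta}{4(k+1)(J+1)},\qquad n=\lceil s/\vartheta\rceil .
\]
Let $0<\lambda\le\lambda_0<1$, where the constant $\lambda_0$ is fixed in Lemma~\ref{Lpde}. Let $\kappa$ be the largest power of $2$ not exceeding $\lambda^\vartheta$. Then
\begin{equation}\label{kappa}
\kappa\le\tfrac12,\qquad\kappa^n\le\lambda^s,\qquad\kappa^{-(2k+2)(J+1)}\le C\lambda^{-\eta/2}.
\end{equation}
The constants $C$ in this section never depend on $\lambda$, $L$ or the cubes involved.

\subsection{Semialgebraic Estimates}
A set has \emph{complexity at most $K$} if it is a Boolean combination of at most $K$ polynomial inequalities of degree at most $K$. The real coefficients are unrestricted. The complexity of a map is that of its graph. We use the following standard facts; see \cite{BCR} for (S1)--(S3). All bounds depend only on the complexity and the dimension.
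\begin{itemize}
\item[(S1)] A set defined from sets of bounded complexity by a fixed first-order formula has bounded complexity.
\item[(S2)] A set of bounded complexity meets any line in a bounded number of points and intervals. A function of one variable of bounded complexity is monotone on each of a bounded number of such pieces that partition its domain.
\item[(S3)] A semialgebraic function on an open set is $C^n$ outside a closed null set.
\item[(S4)] If $S$ has bounded complexity, then $|\{z\in[0,1]^{d+1}:\dist(z,\partial S)\le\theta\}|\le C\theta$.
\end{itemize}
For (S4), note that $\partial S$ lies in the zero set of a nonzero polynomial of bounded degree, and apply Wongkew's bound on the volume of tubes \cite{Won}.

\begin{lemma}\label{Lsa}
Let $G:(0,1)^{d+1}\to[-1,1]$ have bounded complexity, and let $0<\theta<1$. For all $z\in(0,1)^{d+1}$ outside a set of measure $C\theta$, the ball $B_\theta(z)$ lies in $(0,1)^{d+1}$, the function $G$ is $C^n$ on it, and $|\partial^\gamma G|\le\theta^{-|\gamma|}$ there for $|\gamma|\le n$.
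\end{lemma}

\begin{proof}
Let $Z$ be the open set of points near which $G$ is $C^n$. It has full measure by (S3). Let $S\subset Z$ be the set where all the stated derivative bounds hold. By (S1), its complexity is bounded independently of $\theta$.

At a point of $Z\setminus S$, consider a violated bound of lowest order. It shows that the point lies in one of the sets
\[
\{z\in Z:\ |\partial^\gamma G|\le\theta^{-|\gamma|},\ |\partial_i\partial^\gamma G|>\theta^{-|\gamma|-1}\},\qquad|\gamma|<n .
\]
Such a set meets each line parallel to the $i$th axis in at most $C$ points and intervals. On each interval $\partial_i\partial^\gamma G$ has constant sign, so the interval has length at most $2\theta$. By Fubini's theorem, $|(0,1)^{d+1}\setminus S|\le C\theta$.

Remove also the $\theta$-neighbourhood of $\partial S$, using (S4). For each remaining $z$, the ball $B_\theta(z)$ meets $S$ and misses $\partial S$. Hence it lies in $S$.
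\end{proof}

\subsection{Adaptive Polynomial Approximation}

\begin{definition}
Let $f$ be a bounded scalar or vector function on $\Omega$. A cube $Q$ is \emph{$\varepsilon$-good} for $f$ if $\ell(Q)\le\lambda$, $Q^*\subset\Omega$, and $|f-P|\le\varepsilon$ on $Q^*$ for some polynomial $P$ of degree at most $n$. It is \emph{$\varepsilon$-bad} if it meets $\Omega$ and is not $\varepsilon$-good.

For $A\ge1$, we write $f\in\cF(\varepsilon,A)$ if, for every cube $Q_0$ of size $R$ and every size $r\le R$, the $\varepsilon$-bad cubes of size $r$ in $Q_0$ have total volume at most $A(r/R)^\beta|Q_0|$.
\end{definition}

Subcubes of good cubes are good. We always take $|P|\le2\sup|f|$ on $Q^*$, by using $P=0$ when $\varepsilon\ge\sup|f|$. As a starting point,
\begin{equation}\label{start}
p\in\cF(C,C\lambda^{-1}).
\end{equation}
For $r>\lambda$ the required inequality is trivial. For $r\le\lambda$, take $P=0$. A cube is then bad only if $Q^*$ meets $\partial\Omega$. By \eqref{thin}, such cubes fill a fraction at most $Cr/R$ of $Q_0$.

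\begin{lemma}\label{Lsum}
Let $f\in\cF(\varepsilon,A)$, and let $Q_0$ have size $R$. Let $\cP(Q_0)$ be the family of cubes that are maximal among the $\varepsilon$-good subcubes of $Q_0$. These cubes are disjoint and cover $Q_0\cap\Omega$ up to a null set. For every $h>0$,
\[
\sum_{Q\in\cP(Q_0)}|Q|\min\{1,h/\ell(Q)\}\le CA(h/R)^\beta|Q_0| .
\]
\end{lemma}

\begin{proof}
An uncovered point of $Q_0\cap\Omega$ lies in a bad cube of every size $r\le R$. Such points therefore form a null set. A member of $\cP(Q_0)$ of size $r<R$ has a bad parent. So the members of size $r$ have total volume at most $A(2r/R)^\beta|Q_0|$, and this also holds for $r=R$. Finally, since $0<\beta<1$, the sum of $r^\beta\min\{1,h/r\}$ over dyadic $r$ is at most $Ch^\beta$.
\end{proof}

\subsection{Minimization over the Action}
Cover $Y$ by $N\le C\kappa^{-k}$ closed Euclidean cubes of side $\kappa$ that meet $Y$. Let $Y_1,\dots,Y_N$ be their intersections with $Y$. Suppose that $Q$ is $\varepsilon$-good for $p$, with polynomial $P$.

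Expand $g(x,\Phi(y))$ in $y$ to degree $n-1$ about a point of $Y_j$. Then expand each coefficient in $x$ to degree $J-1$ about the centre of the spatial projection of $Q$. This gives a polynomial $g_j(x,y)$ within $C(\kappa^n+\lambda^s)\le C\lambda^s$ of $g(x,\Phi(y))$ on $Q^*\times Y_j$. Put
\[
H_j(z,y)=g_j(x,y)\cdot P(z),\qquad G_j(z)=\min_{y\in Y_j}H_j(z,y).
\]
Then $|G_j|\le C$ on $Q^*$, and for $z\in Q^*$, $y\in Y_j$,
\begin{equation}\label{model}
|H(z,\Phi(y))-H_j(z,y)|\le C(\varepsilon+\lambda^s),\qquad|F(z)-\min_jG_j(z)|\le C(\varepsilon+\lambda^s).
\end{equation}
By (S1), each $G_j$ has bounded complexity. Only the number $N$ of these functions grows as $\lambda\to0$.

\begin{lemma}\label{Lmin}
If $p\in\cF(\varepsilon,A)$, then $F\in\cF\big(C(\varepsilon+\lambda^s),\,CA\kappa^{-2k-1}\big)$.
\end{lemma}

\begin{proof}
Let $Q$ be $\varepsilon$-good for $p$, and let $r\le\ell=\ell(Q)$. We claim that the subcubes of $Q$ of size $r$ that are $C(\varepsilon+\lambda^s)$-bad for $F$ have total volume at most
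\begin{equation}\label{inside}
C\kappa^{-2k-1}(r/\ell)|Q| .
\end{equation}
Put $\theta=\sqrt{d+1}\,r/(\kappa\ell)$. The claim is trivial if $\theta\ge1$, so assume $\theta<1$. Map $Q^*$ onto $[0,1]^{d+1}$ by translating and scaling each coordinate. For a subcube $Q'$ of size $r$, the image of $Q'^*$ has diameter at most $\kappa\theta$.

Apply Lemma~\ref{Lsa} to each $G_j/C$, and apply (S4) to each set $\{G_i\le G_j\}$. This gives an exceptional set of measure at most $CN^2\theta$. For $z$ outside it, each relation $G_i\le G_j$ holds either everywhere or nowhere on $B_\theta(z)$. Hence $\min_iG_i$ equals a single $G_j$ on that ball, and the derivatives of order $n$ of this $G_j$ are bounded there by $C\theta^{-n}$.

The Taylor polynomial of $G_j$ of degree $n-1$ at $z$ is therefore within $C\kappa^n\le C\lambda^s$ of $\min_iG_i$ on the closed ball of radius $\kappa\theta$ about $z$. By \eqref{model}, every subcube $Q'$ containing a non-exceptional point is $C(\varepsilon+\lambda^s)$-good for $F$. This proves \eqref{inside}.

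Now fix $Q_0$ of size $R\ge r$, and form $\cP(Q_0)$ for $p$. A cube of size $r$ in $Q_0$ that meets $\Omega$ is either $\varepsilon$-bad for $p$ or contained in a member of $\cP(Q_0)$. So the cubes of size $r$ in $Q_0$ that are bad for $F$ have total volume at most
\[
A(r/R)^\beta|Q_0|+C\kappa^{-2k-1}\sum_{Q\in\cP(Q_0),\ \ell(Q)\ge r}|Q|\,\frac r{\ell(Q)} .
\]
Lemma~\ref{Lsum} with $h=r$ completes the proof.
\end{proof}

\subsection{The Gain from the Equation}
We use the standard linear theory of uniformly parabolic equations with bounded Lipschitz leading coefficients \cite[Chapters~II--IV]{LSU}. Specifically, we use the interior $W^{1,2}_q$ estimate, and solvability in $W^{1,2}_q$ on a strip with zero terminal value. We also use the bound $\sup(|u|+|\nabla u|)\le C\|u\|_{W^{1,2}_q}$ for $q>d+2$, and the interior estimates of all derivatives when the coefficients and the right-hand side are smooth.

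\begin{lemma}\label{Lpde}
If $F\in\cF(\varepsilon,A)$, then $p\in\cF\big(C(\lambda\varepsilon+\lambda^s),\,A\kappa^{-1}\big)$.
\end{lemma}

\begin{proof}
Let $Q$ be $\varepsilon$-good for $F$, with polynomial $P$ and size $\ell\le\lambda$. We show that every subcube of size $\kappa\ell$ is $C(\lambda\varepsilon+\lambda^s)$-good for $p$.

Rescale parabolically so that $Q=[0,1)^{d+1}$ and $Q^*=[-1,2]^{d+1}$. Keep the names $a,F,P$ for the same functions in the new variables. Let $u=(V-V_0)/\ell$, with a constant $V_0$ to be chosen. Then
\[
\partial_tu+\Tr(a\nabla^2u)=-\ell F,\qquad|\nabla u|\le1\qquad\text{in }Q^* .
\]
Fix $\chi\in C_c^\infty((-1,2)^d)$ with integral $1$. Since $a$ is Lipschitz, one integration by parts gives $|\frac d{dt}\int u\chi\,dx|\le C$. Together with the gradient bound, this lets us choose $V_0$ so that $|u|\le C$ on $Q^*$. The interior estimate then gives
\[
\|\nabla^2u\|_{L^{d+3}(Q_1)}\le C,\qquad Q_1=(-\tfrac34,\tfrac74)^{d+1}.
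\]

Let $\bar a$ be the convolution of the rescaled $a$ with a fixed kernel in $C_c^\infty(\R^d)$ that has integral $1$ and vanishing moments of orders $1,\dots,J-1$. Taylor's formula gives $|a-\bar a|\le C\ell^s$ on $\R^d$. Each derivative of $\bar a$ is bounded. We fix $\lambda_0$ so small that $\bar a\ge\nu I/2$.

Let $u_1\in W^{1,2}_{d+3}((-1,2)\times\R^d)$ solve
\[
\partial_tu_1+\Tr(\bar a\nabla^2u_1)=\mathbf 1_{Q_1}\big[\ell(P-F)+\Tr\big((\bar a-a)\nabla^2u\big)\big],\qquad u_1(2,\cdot)=0 .
\]
Since $|P-F|\le\min\{\varepsilon,C\}$ on $Q^*$, we have
\begin{equation}\label{u1}
\sup\,(|u_1|+|\nabla u_1|)\le C(\ell\min\{\varepsilon,C\}+\ell^s).
\end{equation}
The difference $u_2=u-u_1$ is bounded by $C$ and satisfies
\[
\partial_tu_2+\Tr(\bar a\nabla^2u_2)=-\ell P\quad\text{in }Q_1 .
\]
The polynomial $P$ has degree at most $n$ and is bounded by $C$ on $Q^*$, so all its derivatives are bounded by $C$ there. Hence the derivatives of $u_2$ up to order $n+1$ are bounded by $C$ on $[-\frac12,\frac32]^{d+1}$.

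If $Q'\subset Q$ has rescaled size $\kappa$, then $Q'^*$ lies in this set and has diameter at most $C\kappa$. Thus $u_2$ and $\nabla u_2$ are within $C\kappa^n\le C\lambda^s$ of polynomials of degree $n-1$ on $Q'^*$. The original gradient $\nabla V$ equals the rescaled gradient $\nabla u$, and $V=V_0+\ell u$. With \eqref{u1}, this proves the assertion about subcubes.

It remains to count. Fix $Q_0$ of size $R$, and a size $r\le R$. If $r>\kappa R$, then $A\kappa^{-1}(r/R)^\beta\ge1$ and there is nothing to prove. Otherwise, each cube of size $r$ in $Q_0$ that is bad for $p$ lies in a cube of size $r/\kappa$ in $Q_0$ that is $\varepsilon$-bad for $F$. These larger cubes have total volume at most $A\kappa^{-\beta}(r/R)^\beta|Q_0|$.
\end{proof}

\subsection{Proof of Theorem~\ref{Tcore}}
\emph{Step 1: iteration.} Start from \eqref{start}, and apply Lemmas~\ref{Lmin} and~\ref{Lpde} alternately. After $j$ rounds,
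\[
p\in\cF\big(C_j(\lambda^j+\lambda^s),\ C_j\lambda^{-1}\kappa^{-(2k+2)j}\big).
\]
The accuracy improves by a factor $\lambda$ in each round until it reaches $\lambda^s$, while the factor $\lambda^{-1}$ in the count is paid only once. Taking $j=J$ gives
\begin{equation}\label{final}
p\in\cF(\varepsilon,A),\qquad\varepsilon=C\lambda^s,\quad A=C\lambda^{-1}\kappa^{-(2k+2)J}.
\end{equation}

\emph{Step 2: a selector of small variation.} The maximal $\varepsilon$-good cubes for $p$ partition $\Omega$ up to a null set. On each of them, form the functions $H_j$ and $G_j$. Let $y_j(z)$ be the lexicographically least minimizer of $H_j(z,\cdot)$ on $Y_j$. Let $j(z)$ be the least index minimizing $G_j(z)$, and put
\[
w(z)=\Phi\big(y_{j(z)}(z)\big).
\]
Outside these cubes, let $w$ be a fixed action. By \eqref{model},
\begin{equation}\label{wgap}
\Gamma(z,w(z))\le C\lambda^s\quad\text{a.e. in }\Omega .
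\end{equation}

Consider a segment parallel to a coordinate axis and contained in one maximal cube. By (S1) and (S2), the sets $\{G_i\le G_j\}$ split it into at most $CN^2$ points and intervals on which $j(z)$ is constant. Each coordinate of each $y_j$ is bounded and has at most $C$ monotone pieces on the segment. Hence the variation of $w$ along the segment is at most $CN^2$.

Let $Q$ be any $\varepsilon$-good cube, and let $e\in[-h^2,h^2]\times[-h,h]^d$. Then
\begin{equation}\label{shift}
\int_Q|w(z-e)-w(z)|\,dz\le CN^2|Q|\min\{1,h/\ell(Q)\}.
\end{equation}
This is trivial if $h>\ell(Q)$. If $h\le\ell(Q)$, the points with $z-e\notin Q$ fill a fraction at most $Ch/\ell(Q)$ of $Q$. For the other points, move one coordinate at a time and use the variation bound, which applies because $Q$ lies in a maximal cube.

\emph{Step 3: mollification.} Let $\phi\ge0$ be smooth, supported in $[-1,1]^{d+1}$, and of integral $1$. Put $v=\phi_h*w$, where $\phi_h(t,x)=h^{-d-2}\phi(t/h^2,x/h)$. By convexity, $v$ takes values in $\U$. Also $|\nabla v|\le C'/h$ and $|\partial_tv|\le C'/h^2$ for some $C'\ge1$. Choose
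\[
h=C'/L,\qquad\lambda=h^{1/(s+1)}.
\]
We may assume $\lambda\le\lambda_0$, since a constant policy handles bounded $L$.

The function $\Gamma$ is $C$-Lipschitz in $\zeta$. Let $Q_0$ have size $R$. By \eqref{wgap}, \eqref{shift} and Lemma~\ref{Lsum},
\[
\frac1{|Q_0|}\int_{Q_0\cap\Omega}\Gamma(z,v(z))\,dz\le C\lambda^s+CN^2A(h/R)^\beta .
\]
By \eqref{kappa} and \eqref{final}, $N^2A\le C\lambda^{-1-\eta/2}\le Ch^{-\frac1{s+1}-\frac\eta2}$. The right-hand side is therefore at most $Ch^{\frac s{s+1}-\eta}/R$. This proves \eqref{Morrey}.

\emph{Step 4: stationarity.} Suppose that $I=\R$ and $V$ does not depend on $t$. Freezing $t$ in an approximating polynomial for $p$ gives another one. So goodness for $p$ depends only on the spatial projection of a cube. In Step 2 we can then use one time-independent polynomial for all maximal cubes with the same projection. The functions $w$ and $v$ are then independent of $t$. \qed

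\section{Near Optimality of Smooth Policies with a Rate}\label{S4}

We first record moment bounds. Put $\varphi(x)=(1+|x|^2)^{1/2}$ and $S_i=\sup_{i\le t\le i+1}\varphi(X_t)$. By (H1) and (H3), the drift of $\varphi(X_t)$ is bounded above and its diffusion coefficient is bounded. The Burkholder--Davis--Gundy inequality gives, for every admissible control and every $q\ge1$,
\begin{equation}\label{mom}
\E_xS_i^q\le C_q(1+|x|+i)^q .
\end{equation}
Under (H5), the generator applied to $e^{\epsilon\varphi}$ is at most $C-C^{-1}e^{\epsilon\varphi}$ for a small $\epsilon>0$. Hence $\limsup_t\E_xe^{\epsilon\varphi(X_t)}\le C$. The same inequality applied on $[i,i+1]$ then yields
\begin{equation}\label{mom2}
\limsup_{i\to\infty}\E_xS_i^q\le C_q,\quad\text{with $C_q$ independent of }x .
\end{equation}

The next lemma collects standard dynamic programming facts. For the four criteria, in the order of Section~\ref{S2}, let
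\[
g=(b,0,c),\qquad(b,-\alpha,c),\qquad(b,0,c-\cE^*),\qquad(b,-\delta,c).
\]

\begin{lemma}\label{Lver}
Assume (H1)--(H3), and also (H5) for the ergodic cost. For each criterion, \eqref{HJB} has a solution $V\in W^{1,2}_{d+3,\mathrm{loc}}$ with $|V|+|\nabla V|\le C(1+|x|)^{q_0}$ for some $q_0$, and with the following properties. For the finite horizon cost it is defined on $(0,T)\times\R^d$. In the other cases it is independent of $t$ and is defined on $\R^d$, or on $O$ for the exit time cost. With $\Gamma_t=\Gamma(t,X_t,U_t)$, the four losses of a control $U$ are at most, respectively,
\[
\E_x\int_0^T\Gamma_t\,dt,\qquad\E_x\int_0^\infty e^{-\alpha t}\Gamma_t\,dt,\qquad\limsup_{T\to\infty}\frac1T\E_x\int_0^T\Gamma_t\,dt,\qquad\E_x\int_0^\tau\Gamma_t\,dt .
\]
\end{lemma}

\begin{proof}
We use the same solvability results as \cite[Section~4]{PY}.

The discounted equation has a bounded $C^2$ solution \cite[Theorem~3.5.6]{ABG}. Under (H5), the function $2+|x|^2$ satisfies the Lyapunov condition (A5) of \cite{PY}. So the ergodic equation with constant $\cE^*$ has a $C^2$ solution of at most quadratic growth \cite[Theorems~3.7.11 and~3.7.12]{ABG}. The exit time equation has a solution in $W^{2,q}(O)\subset C^1(\bar O)$ with boundary value $c_e$; see \cite[p.~229]{Bor} and \cite[Theorem~3.5.3]{ABG}. It lies in $W^{2,d+3}_{\rm loc}(O)$ by interior regularity.

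For bounded $b$, the finite horizon equation with terminal value $c_T$ is solved in \cite[Theorem~3.3, p.~235]{BL}. The solution satisfies $|V|\le T\sup c+\sup|c_T|$. For general $b$, cut off $b$ outside large balls and pass to the limit, using local $W^{1,2}_{d+3}$ estimates up to $t=T$.

For the gradient bounds on $\R^d$, insert a measurable minimizer in the equation. This gives a linear equation whose lower order coefficients and right-hand side grow polynomially. Rescale a cylinder about $x$ whose radius is a negative power of $2+|x|$, chosen so that the lower order coefficients become bounded by $1$. The local $W^{1,2}_{d+3}$ estimate, up to $t=T$ when needed, then bounds $|\nabla V|$ by a power of $2+|x|$.

Finally apply the It\^o--Krylov formula, using \eqref{mom} and \eqref{mom2} to remove the localization. For every admissible control, the cost equals $V(0,x)$ (or $\cE^*$ in the ergodic case) plus the displayed term. In the exit time case the integrand carries a discount factor at most $1$. Since $\Gamma\ge0$, the optimal value is at least $V(0,x)$ (or $\cE^*$), and the claim follows.
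\end{proof}

The local form of \eqref{Morrey} compensates for the singularity of the transition density at the initial state.

\begin{lemma}\label{Locc}
Assume (H1)--(H3). Let $v$ be a smooth Markov policy and $D$ a bounded domain. Suppose that $|b|\le M$ within distance $1$ of $D$, where $M\ge1$. Let $f\ge0$ vanish outside $\R\times D$, and suppose that $\int_Qf\le B|Q|/\ell(Q)$ for every cube $Q$. For an integer $i\ge0$, let $\tau_i$ be the first time $t\ge i$ with $X_t\notin D$. Then
\[
\E\Big[\int_i^{(i+1)\wedge\tau_i}f(t,X_t)\,dt\ \Big|\ X_i=y\Big]\le CBM^d(1+\diam D)^d ,
\]
where $C$ depends only on $d$ and the bounds in (H1).
\end{lemma}

\begin{proof}
Cut off the drift outside $D$ so that it is bounded by $M$. This does not change the process before $\tau_i$. Since $a$ is Lipschitz, the generator can be written in divergence form with a drift bounded by $CM$. Apply Aronson's Gaussian upper bound \cite{Aro} after scaling space by $M$ and time by $M^2$. It shows that the density of the modified process at time $i+t$ is at most
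\[
Ct^{-d/2}\exp\big(-|x-y|^2/(Ct)\big)\qquad(0<t\le M^{-2}).
\]
By the Chapman--Kolmogorov equation, the density is at most $CM^d$ for $t\ge M^{-2}$.

For dyadic $r\le1$, consider the times $t\le M^{-2}$ in $[r^2/4,r^2)$. Tile $[i,i+r^2)\times\R^d$ by cubes of size $r$ and sum the Gaussian weights. These times contribute at most $Cr^{-d}Br^{d+1}=CBr$, and the sum over $r$ is at most $CB$. For the times $t\ge M^{-2}$, cover $[i,i+1)\times D$ by $C(1+\diam D)^d$ cubes of size $1$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{Tmain}
Suppose that (H1)--(H4) hold for some $s\ge1$, and let $\eta>0$. There are constants $C$ and $q$ such that, for every $L\ge1$ and each criterion, there is a deterministic $C^\infty$ policy $v$ with $|\nabla v|\le L$ and the following property.
\begin{itemize}
\item[(i)] \emph{Finite horizon cost:} $v$ is Markov, $|\partial_tv|\le L^2$, and for all $x\in\R^d$,
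\[
\cJ_T(x,v)\le\cJ_T^*(x)+C(1+|x|)^qL^{-\frac s{s+1}+\eta}.
\]
\item[(ii)] \emph{Discounted cost:} $v$ is stationary, and for all $x\in\R^d$,
\[
\cJ_\alpha(x,v)\le\cJ_\alpha^*(x)+C(1+|x|)^qL^{-\frac s{s+1}+\eta}.
\]
\item[(iii)] \emph{Ergodic cost,} under the additional assumption (H5): $v$ is stationary, and for all $x\in\R^d$,
\[
\cE(x,v)\le\cE^*+CL^{-\frac s{s+1}+\eta}.
\]
\item[(iv)] \emph{Cost up to an exit time:} $v$ is stationary, and for all $x\in O$,
\[
\cJ_e(x,v)\le\cJ_e^*(x)+CL^{-\frac s{s+1}+\eta}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
It suffices to prove the bounds for $\eta<1/2$ with $2\eta$ in place of $\eta$. Take $n$ from Theorem~\ref{Tcore} and $V$ from Lemma~\ref{Lver}.

For (i)--(iii), let $D=B_\rho$ with $\rho\ge1$. Take $I=(0,T)$ in (i) and $I=\R$ otherwise. By (H2) and Lemma~\ref{Lver}, both \eqref{Mbound} and the drift bound of Lemma~\ref{Locc} hold with $M=C\rho^{q_1}$. Here $C$ and $q_1$ depend on $n$ but not on $\rho$. Choose
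\[
\rho=L^\omega,\qquad\omega=\frac{\eta}{(d+4)q_1+d},
\]
and let $v$ be the policy given by Theorem~\ref{Tcore}.

Consider the time interval $[i,i+1]$, setting $\Gamma_t=0$ for $t>T$ in (i). On the event $\{S_i<\rho\}$ the path stays in $D$, and we apply Lemma~\ref{Locc} to $f=\mathbf 1_\Omega\Gamma(\cdot,v(\cdot))$. On the complement we use the polynomial bound $\Gamma\le C\varphi^{q_2}$. This gives
\begin{align*}
\E_x\int_i^{i+1}\Gamma_t\,dt&\le CM^{d+4}\rho^dL^{-\frac s{s+1}+\eta}+C\,\E_x\big[S_i^{q_2}\mathbf 1_{\{S_i\ge\rho\}}\big]\\
&\le CL^{-\frac s{s+1}+2\eta}+CL^{-1}\,\E_xS_i^{q_2+1/\omega}.
\end{align*}

\emph{Finite horizon cost:} sum over $i<T$, and use \eqref{mom} and Lemma~\ref{Lver}.

\emph{Discounted cost:} sum with the weights $e^{-\alpha i}$, and use the same two results.

\emph{Ergodic cost:} take Ces\`aro averages in $i$, and use \eqref{mom2} and Lemma~\ref{Lver}.

\emph{Cost up to an exit time:} apply Theorem~\ref{Tcore} with $D=O$, $I=\R$ and a fixed $M$. By Lemma~\ref{Locc} and the Markov property,
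\[
\E_x\int_0^\tau\Gamma_t\,dt\le CL^{-\frac s{s+1}+\eta}\sum_{i\ge0}\mathbb P_x(\tau>i)\le CL^{-\frac s{s+1}+\eta}(1+\E_x\tau).
\]
The mean exit time is bounded uniformly in $x$ and in the policy, because $b$ is bounded on $O$ and $a\ge\nu I$.
\end{proof}

\begin{corollary}\label{Csmooth}
If the hypotheses of Theorem~\ref{Tmain} hold for every $s$, then (i)--(iv) hold with $L^{-1+\eta}$ for every $\eta>0$. In particular, for initial states in a given bounded set, there is a smooth $\epsilon$-optimal policy with Lipschitz constant $O(\epsilon^{-1-\eta})$ in the state.
\end{corollary}

\section{Sharpness of the Exponent and the Role of the Assumptions}\label{S5}

For a real function $f$, set
\[
\Psi_f(x,u)=1-u^2+|f(x)|+uf(x)\ge0,\qquad u\in[-1,1].
\]

\begin{lemma}\label{Ltrans}
Let $K$ be an interval of length $r$, and let $e>0$. Suppose that $f\ge e$ on one subinterval of length $r/8$ and $f\le-e$ on another. Then every $L$-Lipschitz $w:K\to[-1,1]$ satisfies
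\[
\int_K\Psi_f(x,w(x))\,dx\ge\min\Big\{\frac{er}{16},\frac3{4L}\Big\}.
\]
\end{lemma}

\begin{proof}
If $w\ge-1/2$ throughout the first subinterval, or $w\le1/2$ throughout the second, then the integrand is at least $e/2$ on that subinterval. Otherwise $w$ crosses $[-\frac12,\frac12]$. The crossing takes length at least $1/L$, and during it $1-w^2\ge3/4$.
\end{proof}

In the next theorem, $d=1$, $b(x,\zeta)=-x$, $\sigma=\sqrt2$, $O=(-2,2)$ and $c_T=c_e=\delta=0$. Thus (H1), (H3) and (H5) hold. For any one of the four criteria, let $\Delta(L)$ be the infimum of the loss at $x=0$ over deterministic policies that are $L$-Lipschitz in the state. These are Markov for the finite horizon cost and stationary otherwise.

\begin{theorem}\label{Tsharp}
\begin{itemize}
\item[(i)] For each $s\ge1$ there is a cost satisfying (H2), with $\U=[-1,1]$, such that
\[
\Delta(L)\ge C^{-1}L^{-\frac s{s+1}}(\log L)^{-2}\quad\text{for all large }L.
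\]
\item[(ii)] Let $\Theta\ge1$ satisfy $\log\Theta(L)/\log L\to0$ as $L\to\infty$. There is a cost satisfying (H2) for every $s$, with $\U=[-1,1]$, such that
\[
\liminf_{L\to\infty}L\Delta(L)>0,\qquad\limsup_{L\to\infty}\frac{L\Delta(L)}{\Theta(L)}=\infty .
\]
\item[(iii)] There are a convex compact set $\U\subset\R^3$ and a cost satisfying (H2) for every $s$ such that $\Delta(L)\ge C^{-1}L^{-2/3}(\log L)^{-2}$ for all large $L$.
\end{itemize}
\end{theorem}

\begin{proof}
The state is uncontrolled. So the loss is the integral of $\Gamma(x,\zeta)=c(x,\zeta)-\min_\U c(x,\cdot)$ against the relevant occupation measure. The following densities are bounded below on $[0,1]$: the transition density for $t\in[T/2,T]$, the resolvent density, the invariant density, and the Green function of $O$. Hence
\begin{equation}\label{static}
\Delta(L)\ge C^{-1}\inf\Big\{\int_0^1\Gamma(x,w(x))\,dx:\ w:\R\to\U\text{ is $L$-Lipschitz}\Big\}.
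\end{equation}
Fix $\psi\in C_c^\infty(0,1)$ with $|\psi|\le1$, equal to $1$ on $[\frac3{16},\frac5{16}]$ and to $-1$ on $[\frac{11}{16},\frac{13}{16}]$. For an interval $K=(x_K,x_K+r_K)$, put $\psi_K(x)=\psi((x-x_K)/r_K)$. In (i) and (ii) we take $c=2-\zeta^2+\zeta f(x)$ with $|f|\le1$. Then $\Gamma=\Psi_f$.

(i) Choose a disjoint family of intervals in $(0,1)$ containing $n_j=\lfloor2^{j-1}/j^2\rfloor$ intervals of length $2^{-j}$ for each $j\ge1$. This is possible since $\sum_j1/(2j^2)<1$. Put $f=\sum_Kr_K^s\psi_K$. The summands have disjoint supports and uniformly bounded $C^s$ norms, so $\|f\|_{s,\R}<\infty$.

Given a large $L$, choose $j$ with $2^{j(s+1)}\le L<2^{(j+1)(s+1)}$. By Lemma~\ref{Ltrans}, each interval of length $2^{-j}$ contributes at least $1/(16L)$ to the integral in \eqref{static}. There are $n_j\ge C^{-1}L^{1/(s+1)}(\log L)^{-2}$ such intervals.

(ii) For $j\ge1$, divide $(2^{-j},2^{1-j})$ into $N_j$ intervals $K$ of length $r_j=2^{-j}/N_j$, and let $f=r_j^{\,j}\psi_K$ on each. Let $f=0$ elsewhere. On the $j$th block, the derivative of order $i$ is $O(r_j^{\,j-i})$. Hence $f\in C_c^\infty(\R)$, whatever the $N_j$ are.

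Lemma~\ref{Ltrans} on a single interval gives the first assertion. At $L_j=r_j^{-j-1}$ it gives $\Delta(L_j)\ge C^{-1}N_j/L_j$. Since $N_j=2^{-j}L_j^{1/(j+1)}$, we can choose $N_j$ so large that $N_j\ge j\,\Theta(L_j)$.

(iii) Use the intervals of (i). Let $E_-$ be the closure of the set of points $x_K+r_K/4$, and $E_+$ the closure of the set of points $x_K+3r_K/4$. Put
\[
\U=\operatorname{conv}\{(\pm1,y,y^2):y\in E_\pm\},\qquad c(x,\zeta)=1-\zeta_1^2+\chi(x)(\zeta_3-2x\zeta_2+x^2).
\]
Here $\chi\in C_c^\infty(\R)$ is nonnegative and equals $1$ on $[0,1]$. Let $d_\pm=\dist(\cdot,E_\pm)$ and $f=(d_+^2-d_-^2)/2$.

A point $\zeta\in\U$ is a convex combination of the generating points, with total weight $(1\pm\zeta_1)/2$ on those from $E_\pm$. Therefore
\[
\zeta_3-2x\zeta_2+x^2\ge\tfrac{1+\zeta_1}2d_+^2+\tfrac{1-\zeta_1}2d_-^2=\min\{d_+^2,d_-^2\}+|f|+\zeta_1f .
\]
For $x\in[0,1]$ it follows that $\min_\U c=\min\{d_+^2,d_-^2\}$, attained at a generating point, and that $\Gamma(x,\zeta)\ge\Psi_f(x,\zeta_1)$.

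Within distance $r_K/16$ of $x_K+r_K/4$ we have $d_-\le r_K/16$ and $d_+\ge3r_K/16$, so $f\ge r_K^2/64$. Symmetrically, $f\le-r_K^2/64$ within that distance of $x_K+3r_K/4$. The count in (i), with $s=2$, finishes the proof.
\end{proof}

By (iii), condition (H4) cannot be dropped from Theorem~\ref{Tmain} when $s>2$. We turn to (H5). In \cite{PY}, the ergodic cost is also considered under the near-monotonicity condition
\begin{equation}\label{nm}
\liminf_{|x|\to\infty}\ \min_{\zeta\in\U}c(x,\zeta)>\cE^* .
\end{equation}

\begin{theorem}\label{Tnm}
There is a scalar model with $\U=[-1,1]$ and bounded smooth data that satisfies \eqref{nm} and (H1)--(H4) for every $s$, and in which $\cE(x,v)\ge\cE^*+\frac12$ for every $x$ and every globally Lipschitz deterministic stationary policy $v$.
\end{theorem}

\begin{proof}
Let $\psi_0\ge0$ be smooth and $2$-periodic, equal to $1$ on $[\frac14,\frac34]$ and to $0$ on $[1,2]$. Put $f(x)=\psi_0(x)-\psi_0(x+1)$. Then $|f(x)|=\psi_0(x)+\psi_0(x+1)$, so $\Psi_f$ is smooth. Take
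\[
\sigma=\sqrt2,\qquad b(x,\zeta)=-\frac{2x}{1+x^2}+\Psi_f(x,\zeta)\tanh x,\qquad c(x,\zeta)=\frac{x^2}{1+x^2}.
\]
Consider the $2$-periodic policy equal to $-1$ on $[0,1)$ and to $1$ on $[1,2)$. It makes $\Psi_f$ vanish. The resulting diffusion has invariant density $1/(\pi(1+x^2))$ and ergodic cost $1/2$. So $\cE^*\le1/2$, and \eqref{nm} holds because $c\to1$ at infinity.

Now let $v$ be globally Lipschitz. By Lemma~\ref{Ltrans}, the integrals of $\Psi_f(x,v(x))$ over the intervals $(2i,2i+2)$, $i\in\mathbb Z$, have a common positive lower bound. Hence, for some $\epsilon>0$,
\[
\int_0^xb(y,v(y))\,dy\ge\epsilon|x|-\log(1+x^2)-C .
\]
The scale density $\exp(-\int_0^xb(y,v(y))\,dy)$ is therefore integrable on $\R$. It follows that $|X_t|\to\infty$ almost surely \cite[Proposition~5.5.22]{KS}. By bounded convergence, $\cE(x,v)=1$.
\end{proof}

The policies constructed in \cite[Theorem~3.1]{PY} are globally Lipschitz, and they approximate every deterministic stationary policy in the Borkar topology. So, in the arXiv version of May 2024, the continuity assertion of Theorem~4.1(iii) and the globally Lipschitz assertion of Theorem~4.2(iii) need a further hypothesis in the near-monotone case. The example does not concern the Lyapunov case, or smooth policies with unbounded gradient.

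\section*{Conclusion}
Under (H1)--(H4), and (H5) for the ergodic cost, the worst-case loss of deterministic $L$-Lipschitz policies has exponent $s/(s+1)$ for $C^s$ data and exponent $1$ for $C^\infty$ data. The limited classical regularity of the value function does not lower these exponents. For finite $s$ we have not determined whether the factor $L^\eta$ is needed. We also leave open the case of a controlled diffusion coefficient, where the gain of a factor $\lambda$ in Lemma~\ref{Lpde} is not available.

\end{document}
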